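# Computational Lower Bounds for Testing k-wise Independence over Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rubinfeld and Xie gave polynomial-time testers for $k$-wise independence over product spaces. Their testers tolerate only a polynomially small fraction of the distance that they detect, and their sample complexity grows as the marginal probabilities shrink. We show that for constant $k$ both losses are inherent in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$, although neither is statistically necessary.

First, let $k\ge4$ be even and consider uniform marginals on $\{0,\dots,q-1\}^n$ with $2\le q\le n$. For every $\gamma>0$, no polynomial-time algorithm can tell distance at most $(nq)^{-k/2}$ from distance at least $n^{-\gamma}$. A new robust characterization attains the ratio $(nq)^{k/2}$ up to logarithmic factors, so the exponent is optimal.

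Second, for every $k\ge5$ there are marginals on $\{0,1\}^n$ for which ordinary, non-tolerant testing at distance $n^{-2-\gamma}$ cannot be done in polynomial time with $O(n^{3k/2})$ samples. With unbounded time, $O(n^{k+4+2\gamma})$ samples suffice.

The main tools are linear programming duality, the Motzkin–Straus theorem, locally simulatable NP witnesses and Hadamard matrices.

## 1 Introduction

A distribution on $n$ coordinates is usually far too large to learn, yet some of its properties can be tested from few samples. The design of such a test often starts from a *robust characterization*, an inequality that bounds the distance to the property by statistics that are easy to estimate. The test inherits whatever the inequality loses. Even when the inequality is tight, a different algorithm might avoid the loss by looking at other features of its samples. In this work we ask whether an *efficient* algorithm can do so for $k$-wise independence.

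**The testing problem.** Let $\mu=\mu_1\times\cdots\times\mu_n$ be a given product distribution over $\Sigma_1\times\cdots\times\Sigma_n$. Write $q$ for the largest alphabet size and $p>0$ for the smallest marginal probability. Let $\mathcal D_\mu$ be the set of $k$-wise independent distributions with marginals $\mu_1,\dots,\mu_n$, and let $\Delta_\mu(D)$ be the statistical distance from $D$ to $\mathcal D_\mu$. Throughout, $k$ is a constant.

A *tester* draws independent samples from $D$. With probability at least $2/3$, it must accept if $D\in\mathcal D_\mu$ and reject if $\Delta_\mu(D)\ge\delta$. It has *tolerance ratio* $\rho$ if it also accepts, with probability at least $2/3$, whenever $\Delta_\mu(D)\le\delta/\rho$.

Alon, Goldreich and Mansour [2] and Alon et al. [1] studied unbiased bits. Rubinfeld and Xie [16] treated general alphabets and marginals, and asked for lower bounds over general domains. Their tester for uniform marginals has tolerance ratio $O(n^kq^{k+1})$. Their tester for biased bits uses $\tilde O(p^{-2k}n^{k^2-k+2}/\delta^2)$ samples. For unbiased bits, the later bounds of O'Donnell and Zhao [13] give tolerance ratio $O(n^{k/2})$ and a polynomial-time tester with $O(n^k/\delta^2)$ samples.

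### 1.1 Our Results

In the lower bounds, $\mu$ has rational marginals that can be computed in time $\mathrm{poly}(n)$. Our first result limits the tolerance of every efficient tester.

**Theorem 1.1 (First Main Theorem).** *Let $k\ge4$ be even and $\gamma>0$. For each $n$, let $\mu$ be the $n$-th power of a distribution on at least two letters whose smallest probability is $p=p(n)\ge1/n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\mathrm{poly}(n)$-time algorithm with samples from $D$ distinguishes*
$$\Delta_\mu(D)\le(p/n)^{k/2}\qquad\text{from}\qquad\Delta_\mu(D)\ge n^{-\gamma}.$$

Uniform marginals are the case $p=1/q$. For odd $k\ge5$ we obtain a bound that is weaker by a factor $\sqrt{np}$ (Remark 5.1).

Our second result concerns ordinary testers, of which no tolerance is asked.

**Theorem 1.2 (Second Main Theorem).** *Let $k\ge5$, and put $e_k=3$ for odd $k$ and $e_k=4$ for even $k$. Fix a rational $\beta\in(0,1/2]$ and $\gamma>0$. Let $\mu$ consist of $\lfloor n/2\rfloor$ unbiased bits and $\lceil n/2\rceil$ bits that equal $1$ with probability $p=1/\lceil n^{1+\beta}\rceil$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $\mathrm{poly}(n)$-time tester for $\delta=n^{-e_k\beta-\gamma}$ that draws $O(p^{-k})$ samples.*

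The following upper bounds show how close these theorems are to the truth. Let $\varepsilon(D)$ be the largest statistical distance between a $k$-coordinate marginal of $D$ and the same marginal of $\mu$, and let
$$K=\max\{(n/p)^{k/2},\ p^{-k}\}.$$

**Theorem 1.3.** *For every product distribution $\mu$ the following hold.*

*(a) $\varepsilon(D)\le\Delta_\mu(D)\le O(K\log^k(n/p))\,\varepsilon(D)$. Hence tolerance ratio $O(K\log^k(n/p))$ is achievable in time $\mathrm{poly}(n,1/p,1/\delta)$.*

*(b) For bits there is a tester with $\tilde O(\max\{n,1/p\}^k/\delta^2)$ samples and running time $\mathrm{poly}(n,1/p,1/\delta)$.*

*(c) With unbounded time, $O((nq)^k/\delta^2)$ samples suffice to estimate $\Delta_\mu(D)$ within $\pm\delta$.*

Part (c) is a routine use of VC dimension, included for comparison. The table summarizes the results. Its impossibility column assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

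| | In [16] | Possible in polynomial time | Impossible in polynomial time | Possible in unbounded time |
|---|---|---|---|---|
| Tolerance ratio (uniform marginals, $q\le n$, even $k\ge4$, $\delta=n^{-\gamma}$) | $O(n^kq^{k+1})$ | $\tilde O((nq)^{k/2})$ | $(nq)^{k/2}n^{-\gamma}$ | any constant $>1$ |
| Samples (setting of Theorem 1.2) | $\tilde O(p^{-2k}n^{k^2-k+2}/\delta^2)$ | $\tilde O(p^{-k}/\delta^2)$ | $O(p^{-k})$ | $O(n^k/\delta^2)$ |

In the second row, the two polynomial-time bounds differ by a factor $\tilde O(n^{4+2\gamma})$, whatever $k$ is. For $k=7$ and for all $k\ge9$, with $\gamma$ small, efficient testers need polynomially more samples than inefficient ones. In particular, the sample bound $O(n^k/\delta^2)$ of [13] remains true for biased bits, but for these $k$ it cannot be met in polynomial time.

Both lower bounds use a polynomially small $\delta$. We leave open the case of constant $\delta$, and also whether the exponent $3k/2$ obtained at $\beta=1/2$ can be increased.

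### 1.2 Techniques

**Previous Techniques.** The sample lower bounds in [1, 13] show that certain far distributions are statistically indistinguishable from the uniform one. By Theorem 1.3(c), indistinguishability arguments cannot go beyond $n^k/\delta^2$ samples for bits. O'Donnell and Zhao [13] also show that, for even $k$, their inequality between distance and Fourier bias is tight. This does not restrict algorithms that use other statistics. We take from their work the use of nonnegative low-degree polynomials as dual certificates.

**Tolerant Testing.** A $k$-wise independent distribution can put mass about $(p/n)^{k/2}$ on one extreme string; see [14] for bits. Despite its small mass, this string has a noticeable effect on the moments of degree $k$. We let such strings encode solutions of an NP-complete problem, remove them, and give the tester what is left.

If a solution exists, restoring the strings repairs the distribution at tiny cost. If none exists, the Motzkin–Straus theorem supplies a nonnegative polynomial which shows that every repair is expensive. The reduction must know the moments of the removed part without knowing a solution. We arrange this by secret sharing the solution.

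**Small Marginals.** A tester with $N$ samples cannot notice a change of mass $o(1/N)$. So for Theorem 1.2 we give the removed strings mass $o(p^k)$ and encode them in the rare bits. Let $\lambda=np\ll1$. On the rare bits alone, one could repair the distribution without a solution, by reweighting strings of total mass about $\lambda^k$.

We make this reweighting expensive. Whenever $k-1$ or $k$ rare bits equal one, we set the unbiased bits to a signed row of a Hadamard matrix. These few strings then carry much more than their share of certain moments, and the cost of repair rises from $\lambda^k$ to about $\lambda^{e_k}$.

### 1.3 Other Related Research

Alon et al. [1] proved a lower bound of roughly $n^{(k-1)/2}/\delta$ samples for unbiased bits. They also derived hardness of testing *almost* $k$-wise independence, for $k$ growing with $n$, from the hidden clique assumption. Another extension of [2] to non-uniform marginals appears in [3, Theorem B.15]. Gaps between efficient and inefficient sample complexity were studied in learning theory by Decatur, Goldreich and Ron [5].

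Deciding whether local marginals are consistent is NP-hard [15], as is deciding copositivity of a matrix [11]. Randomized NP witnesses whose local views can be simulated come from work on zero knowledge [6], and our construction of them uses ideas from [7, 8]. Broadbent and Grilo [4] used locally simulatable witnesses to prove hardness of the quantum marginal problem under Karp reductions. Lemma 4.1 is a classical counterpart of that idea.

### 1.4 Organization

Section 2 collects notation and basic facts, and Section 3 proves Theorem 1.3. Section 4 develops the part of the reduction that the two lower bounds share. We prove the first main theorem in Section 5 and the second in Section 6.

## 2 Preliminaries

We write $\Delta(D,D')=\frac12\sum_x|D(x)-D'(x)|$, and $D_S$ for the marginal of $D$ on $S\subseteq[n]$. A function has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates. Thus $D\in\mathcal D_\mu$ if and only if $\mathbf E_DF=\mathbf E_\mu F$ for all such $F$. Norms of functions are taken with respect to $\mu$. For a vector $z$ we write $z^A=\prod_{a\in A}z_a$ and $|z|=\sum_az_a$. Implicit constants may depend on $k$.

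### 2.1 The Dual Form of the Distance

**Lemma 2.1.** *For every distribution $D$ and every $\tau>0$,*
$$\tau\,\Delta_\mu(D)=\max\{\mathbf E_D\min(F,\tau)-\mathbf E_\mu F:\ F\ge0,\ \deg F\le k\}.$$

*Proof.* By scaling, assume $\tau=1$. The minimax theorem gives
$$\Delta_\mu(D)=\max_{0\le f\le1}\Big(\mathbf E_Df-\max_{D'\in\mathcal D_\mu}\mathbf E_{D'}f\Big).$$
By linear programming duality, the inner maximum equals the least value of $\mathbf E_\mu F$ over $F\ge f$ of degree at most $k$. For a given $F\ge0$, the best choice of $f$ is $\min(F,1)$. □

### 2.2 A Moment Bound

**Lemma 2.2.** *For $1\le|S|\le k$ and $i\in S$, let $\xi_{S,i}$ be a function of coordinate $i$ with $\mathbf E_\mu\xi_{S,i}=0$, $\mathbf E_\mu\xi_{S,i}^2\le v$ and $|\xi_{S,i}|\le B$, where $B\ge1$. Put $\Gamma=\max\{\sqrt{nv},B\}$. If $|c_S|\le1$ for all $S$, then for every even $t$,*
$$\Big\|\sum_Sc_S\prod_{i\in S}\xi_{S,i}\Big\|_t\le k(tk\Gamma)^k.$$

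*Proof.* Keep the sets of one size $j$ and expand the $t$-th power. A term is specified by a list of $tj$ coordinates, and its expectation factors over the distinct coordinates in the list. A coordinate that occurs once contributes zero. One that occurs $a\ge2$ times contributes at most $vB^{a-2}$ in absolute value.

There are at most $(tj)^{tj}$ patterns of equalities among the entries of a list. A pattern with $b$ classes, all of size at least two, contributes at most $(nv)^bB^{tj-2b}\le\Gamma^{tj}$ in total. So the sets of size $j$ give norm at most $(tj\Gamma)^j$. Now sum over $j$. □

### 2.3 Some Known Results

**Fact 2.3 (Motzkin–Straus [10]).** *If a graph on $m$ vertices has adjacency matrix $\mathbf A$ and independence number $\alpha$, then $\alpha\,v^{\mathsf T}(I+\mathbf A)v\ge|v|^2$ for all $v\in\mathbb R_{\ge0}^m$.*

**Fact 2.4 (Hypercontractivity; see [12]).** *Under the uniform distribution on $\{\pm1\}^h$, a function $f$ of degree at most $k$ satisfies $\|f\|_t\le(t-1)^{k/2}\|f\|_2$ for $t\ge2$.*

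**Fact 2.5 (Uniform convergence; see [17]).** *The sets $\{F>0\}$, for $F$ in a vector space of dimension $N$, have VC dimension at most $N$. Hence with probability at least $2/3$, the empirical distribution of $O(N/\delta^2)$ samples is accurate within $\delta$ on all these sets.*

## 3 Upper Bounds

### 3.1 A Robust Characterization

For a string $w$ on the coordinates $S$, put
$$\psi_{S,w}(x)=\prod_{i\in S}\Big(\frac{\mathbf 1[x_i=w_i]}{\mu_i(w_i)}-1\Big),\qquad G_D=\sum_{1\le|S|\le k}\mathbf E_{w\sim D_S}\psi_{S,w}.$$
Each factor of $\psi_{S,w}$ has mean zero, variance at most $1/p$ and absolute value at most $1/p$.

**Lemma 3.1.** *If $t\ge\max\{2,k\ln(1+n/p)\}$, then $\Delta_\mu(D)\le3\|G_D\|_t$.*

*Proof.* For a full string $w$, the sum of $\psi_{S,w_S}(x)$ over all $S\subseteq[n]$ is $\mathbf 1[x=w]/\mu(w)$. The terms with $|S|>k$ are orthogonal to every $F$ of degree at most $k$. For such $F$ we therefore have
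$$F(w)=\sum_{|S|\le k}\mathbf E_\mu[F\psi_{S,w_S}].$$
It follows that $\|F\|_\infty\le(1+n/p)^k\|F\|_1$ and that $\mathbf E_DF-\mathbf E_\mu F=\mathbf E_\mu[FG_D]$. By Hölder's inequality, the last quantity is at most
$$\|G_D\|_t\,\|F\|_1^{1-1/t}\|F\|_\infty^{1/t}\le3\|G_D\|_t\|F\|_1.$$
A maximizer in Lemma 2.1 with $\tau=1$ has $\|F\|_1=\mathbf E_\mu F\le1$, because the maximum is nonnegative. □

### 3.2 Testing Algorithms and their Analysis

*Proof of Theorem 1.3.* Let $t$ be the least even integer allowed in Lemma 3.1.

(a) Taking marginals cannot increase distance, so $\varepsilon(D)\le\Delta_\mu(D)$. Since $\mathbf E_{w\sim\mu_S}\psi_{S,w}=0$ for $S\neq\emptyset$,
$$G_D=\sum_S\sum_w(D_S(w)-\mu_S(w))\psi_{S,w}.$$
Thus $G_D$ is $2\varepsilon(D)$ times a convex combination of sums $\sum_Sc_S\psi_{S,w(S)}$ with $|c_S|\le1$. Lemma 2.2 with $v=B=1/p$ gives $\|G_D\|_t=O(t^kK)\varepsilon(D)$, and Lemma 3.1 gives the upper bound.

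Write this bound as $\Delta_\mu\le\rho\,\varepsilon$. The tester learns all $k$-coordinate marginals within $\delta/(4\rho)$, and accepts if the resulting estimate of $\varepsilon(D)$ is at most $\delta/(2\rho)$. Its tolerance ratio is $4\rho$. It runs in polynomial time because $q\le1/p$.

(b) Let $\eta=\delta/(Ct^k\max\{n,1/p\}^{k/2})$ for a large constant $C$. Draw $O(\eta^{-2}\log n)$ samples. Accept if, for all $|S|\le k$ and all $w$, the frequency of $w$ on $S$ is within $\eta\sqrt{\mu_S(w)}$ of $\mu_S(w)$.

We have $2\eta\le\sqrt{\mu_S(w)}$. So the Chernoff bound shows that members of $\mathcal D_\mu$ are accepted, and that $D$ is rejected if $|D_S(w)-\mu_S(w)|>2\eta\sqrt{\mu_S(w)}$ for some $S,w$.

Suppose there are no such $S,w$. Let $\phi_i$ be bit $i$ normalized to mean zero and variance one under $\mu$. Then $G_D=\sum_S(\mathbf E_D\phi^S)\phi^S$, and $|\mathbf E_D\phi^S|\le2^{k/2+1}\eta$ by Cauchy–Schwarz. Lemma 2.2 with $v=1$ and $B=p^{-1/2}$, followed by Lemma 3.1, gives $\Delta_\mu(D)<\delta$.

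(c) Output $\Delta_\mu$ of the empirical distribution. For $F\ge0$ we have $\min(F,1)=\int_0^1\mathbf 1[F>s]\,ds$. The functions of degree at most $k$ form a space of dimension $O((nq)^k)$, so the claim follows from Lemma 2.1 and Fact 2.5. □

## 4 Hiding a Witness in the Moments

### 4.1 Locally Simulatable Witnesses

We reduce from the NP-complete problem of deciding whether a system of quadratic equations over $\mathbb F_2$ has a solution.

**Lemma 4.1.** *Given such a system, one can compute in polynomial time:*

- *integers $2\le r\le m$, with $m$ at least the size of the system;*
- *a quadratic form $W(v)=\sum_{a,b\in[m]}W_{ab}v_av_b$ with $|W_{ab}|\le m$ and $W_{aa}=r-2$;*
- *rationals $s(A)\in[0,1]$ for $A\subseteq[m]$, $|A|\le k$, with $s(\emptyset)=1$.*

*Let $\tilde{\mathbf E}$ be the linear functional on functions of degree at most $k$ on $\{0,1\}^m$ defined by $\tilde{\mathbf E}z^A=s(A)$. Then:*

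1. *$\tilde{\mathbf E}[|z|f]=r\,\tilde{\mathbf E}f$ whenever $\deg f\le k-1$, and $\tilde{\mathbf E}W=-r$.*
2. *If the system is solvable, $\tilde{\mathbf E}$ is the expectation under some distribution $\sigma$ on $\{0,1\}^m$.*
3. *If it is unsolvable, $W(v)\ge0$ for all $v\in\mathbb R^m_{\ge0}$.*

*Proof.* Since $x_i^2=x_i$, we may write the equations as $B_e(x,x)=b_e$ with $B_e$ bilinear. Repeating equations will make $m$ as large as required.

*The graph.* Introduce vectors $x^1,\dots,x^{2k+1}$, called *shares*. A *party* is a pair $P=(i,j)\in[2k+1]^2$. For each equation $e$ and each unordered pair of distinct parties, introduce a bit $\zeta_{e,\{P,P'\}}$, called a *mask*. Party $P=(i,j)$ owns the constraints
$$B_e(x^i,x^j)+\sum_{P'\ne P}\zeta_{e,\{P,P'\}}=b_e\cdot\mathbf 1[P=(1,1)]\qquad\text{for all }e.\tag{1}$$
Summing (1) over all parties cancels the masks and shows that $\sum_ix^i$ solves the system.

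Compute each left side of (1) by its own circuit, made of AND gates on share bits followed by a chain of binary XOR gates. A *state* of a gate is an assignment to its wires that obeys the gate. For the last gate of a circuit, the output must also equal the right side of (1). Let $r$ be the number of gates and $m$ the total number of states.

Join two states by an edge if they disagree on a wire. With $\mathbf A$ the adjacency matrix of this graph, put
$$W(v)=(r-1)\,v^{\mathsf T}(I+\mathbf A)v-|v|^2.$$
The states of one gate form a clique. So an independent set has size at most $r$, and one of size $r$ yields a solution of all the constraints (1). Fact 2.3 now gives property 3.

*The local experiments.* For a set $\mathcal P$ of at most $k$ parties, consider the following experiment. Choose the shares that they read uniformly and independently. Then choose the masks that they read uniformly, subject to their constraints, and evaluate their circuits.

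There is an equivalent description for any party $P^*\notin\mathcal P$. Choose all shares and masks uniformly. Then, for each $P\in\mathcal P$ and each $e$, overwrite $\zeta_{e,\{P,P^*\}}$ so that (1) holds. No other party in $\mathcal P$ reads this mask. Hence the experiment for $\mathcal P$, restricted to a subset of $\mathcal P$, is the experiment for that subset.

Let $s(A)$ be the probability that all states in $A$ occur in the experiment for their owners. In the second description, every wire is a polynomial of degree at most two in independent uniform bits. By Fourier inversion, $s(A)$ is a signed average of the biases of at most $2^{3k}$ quadratic polynomials. Each bias can be computed exactly in polynomial time from the normal form of the polynomial [9, Chapter 6].

Exactly one state of each gate occurs in an experiment. Together with the consistency of the experiments, this gives $\tilde{\mathbf E}[|z|z^A]=r\,s(A)$ for $|A|\le k-1$. Adjacent states never occur together, so $\tilde{\mathbf E}W=(r-1)r-r^2=-r$. This proves property 1.

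*The solvable case.* Let $x$ be a solution. Choose the shares uniformly subject to $\sum_ix^i=x$, and then the masks uniformly subject to all of (1). For each $e$, these constraints prescribe the parity of the masks at each vertex of a complete graph. On a connected graph such a system is solvable whenever the prescribed parities sum to zero, as they do here. Let $\sigma$ be the distribution of the indicator vector of the states that occur.

A set $\mathcal P$ of at most $k$ parties reads at most $2k$ shares, and these are independent and uniform. Given all the shares, every choice of the masks read by $\mathcal P$ that satisfies its constraints extends to a full solution. Indeed, the other parties form a nonempty complete graph whose remaining parities sum to zero. The solution sets are affine spaces, so the masks read by $\mathcal P$ are uniform subject to its constraints. Thus $\mathcal P$ sees exactly its local experiment, which proves property 2. □

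### 4.2 From Moments to Samples

Both reductions take $n=m^c$ for a large constant integer $c$, and we may assume that $m$ is large. *The exponent in every factor $m^{O(1)}$ below depends only on $k$.* By choosing $c$ last, we can make all these factors smaller than any fixed positive power of $n$. A quantity is *negligible* if it is $n^{-\omega(1)}$ as $m\to\infty$ with $c$ fixed. We write $C_t$ for constants that depend only on $k$ and $t$.

**Lemma 4.2.** *Let $\nu$ be a distribution, and let $g$ satisfy $\mathbf E_\nu g=0$ and $(\mathbf E_\nu g^t)^{1/t}\le C_t/m$ for every even $t$. Then there is a distribution $\nu'\le3\nu$ within negligible $\ell_1$ distance of the signed measure $(1+g)\nu$. If $\nu$ can be sampled and $g$ evaluated in polynomial time, then $\nu'$ can be sampled in polynomial time with negligible error.*

*Proof.* Let $\bar g$ be $g$ clipped to $[-1,1]$. Then $\mathbf E_\nu|g-\bar g|\le(C_t/m)^t$ for every even $t$, so this error is negligible. Let $\nu'$ be proportional to $(1+\bar g)\nu$, and use rejection sampling. □

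In each reduction we choose a weight $\theta$ and distributions $\mu^z$ indexed by $z\in\{0,1\}^m$. They will be such that
$$\Phi_F(z)=\mathbf E_{\mu^z}F$$
has degree at most $k$ whenever $F$ does. We then build a signed measure $\Lambda$ with
$$\sum_x\Lambda(x)F(x)=(1+\theta)\,\mathbf E_\mu F-\theta\,\tilde{\mathbf E}\Phi_F\qquad\text{whenever }\deg F\le k.\tag{2}$$

**Lemma 4.3.** *Suppose that $p,\theta\ge n^{-O(1)}$, that (2) holds, and that the distribution $D$ is within negligible $\ell_1$ distance of $\Lambda$.*

1. *If the system is solvable, then $\Delta_\mu(D)\le2\theta$.*
2. *If $0\le F\le n^{O(1)}$ has degree at most $k$ and $\tau>0$, then up to a negligible additive error,*
$$\tau\,\Delta_\mu(D)\ge-\theta\,\tilde{\mathbf E}\Phi_F-\mathbf E_D(F-\tau)_+.$$

*Proof.* In the solvable case, $D_1=(D+\theta\,\mathbf E_{z\sim\sigma}\mu^z)/(1+\theta)$ is a distribution within $\theta$ of $D$. By (2), $\varepsilon(D_1)$ is negligible. By Theorem 1.3(a), so is $\Delta_\mu(D_1)$.

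For the second part, use Lemma 2.1 with $\min(F,\tau)=F-(F-\tau)_+$. Then apply (2) and drop the nonnegative term $\theta\,\mathbf E_\mu F$. □

## 5 Tolerant Testing

We now prove Theorem 1.1. Here $1/n\le p\le1/2$, so $K=(n/p)^{k/2}$.

### 5.1 The Distribution

Let $\star$ be a letter of probability $p$, and put $\psi_i=\mathbf 1[x_i=\star]/p-1$. Split the coordinates into $m$ groups of size $\ell=n/m$, and let $\pi(i)$ be the group of coordinate $i$. To sample $\mu^z$, draw a string from $\mu$ and overwrite every group $a$ that has $z_a=1$ with $\star$'s.

The density of $\mu^z$ with respect to $\mu$ is $\prod_i(1+z_{\pi(i)}\psi_i)$. Hence, for $F$ of degree at most $k$,
$$\Phi_F(z)=\sum_{|S|\le k}z^{\pi(S)}\,\mathbf E_\mu[F\psi^S].$$
It follows that (2) holds with
$$\theta=\frac1{mK},\qquad G=\sum_{1\le|S|\le k}s(\pi(S))\,\psi^S,\qquad\Lambda=(1-\theta G)\mu.$$
Lemma 2.2 gives $\|\theta G\|_t\le C_t/m$. Lemma 4.2 therefore provides an efficiently samplable distribution $D\le3\mu$ within negligible distance of $\Lambda$.

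### 5.2 Proof of Theorem 1.1

If the system is solvable, then $\Delta_\mu(D)\le2\theta\le1/K$ by Lemma 4.3.

Suppose it is unsolvable. Put
$$R=\sqrt{\ell(1/p-1)}\ge\sqrt{\frac n{2mp}},\qquad Y_a=\frac1R\sum_{\pi(i)=a}\psi_i.$$
Under $\mu$ the $Y_a$ are independent, with $\mathbf E_\mu Y_a^2=1$ and $|Y_a|\le R$. Also $Y_a=R$ when group $a$ consists of $\star$'s. Our certificate is
$$F=W(Y_1^2,\dots,Y_m^2)\,\Big(\sum_aY_a^2\Big)^{k/2-2}.$$
It has degree at most $k$ and is at most $n^{O(1)}$. It is nonnegative by Lemma 4.1.

The polynomial $F$ is a combination of monomials $\prod_{a\in A}Y_a^{2j_a}$ with $j_a\ge1$ and $\sum_a2j_a=k$. The absolute values of its coefficients sum to $m^{O(1)}$. The expectation of such a monomial under $\mu^z$ is
$$\prod_{a\in A}\Big(z_aR^{2j_a}+(1-z_a)\,\mathbf E_\mu Y_a^{2j_a}\Big),$$
where $0\le\mathbf E_\mu Y_a^{2j_a}\le R^{2j_a-2}$. So $\Phi_F$ equals $R^kW(z)|z|^{k/2-2}$ plus a polynomial whose coefficients have absolute sum at most $m^{O(1)}R^{k-2}$. Since $0\le s(A)\le1$, Lemma 4.1 gives, for large $c$,
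$$\tilde{\mathbf E}\Phi_F\le-r^{k/2-1}R^k+m^{O(1)}R^{k-2}\le-R^k/2.$$
Consequently $-\theta\,\tilde{\mathbf E}\Phi_F\ge m^{-O(1)}$.

Next, Lemma 2.2 in degree one gives $\|Y_a\|_t\le t\sqrt{n/p}/R\le t\sqrt{2m}$ for every even $t$. So $\max_a|Y_a|\le m$ except with negligible probability under $\mu$, and hence under $D\le 3\mu$. For a suitable $\tau=m^{O(1)}$, the term $\mathbf E_D(F-\tau)_+$ is therefore negligible. Lemma 4.3 yields
$$\Delta_\mu(D)\ge m^{-O(1)}\ge n^{-\gamma}$$
when $c$ is large enough.

Thus a polynomial-time distinguisher, run on samples from $D$, decides solvability with bounded error. □

**Remark 5.1.** For odd $k\ge5$, use the same $D$ and the certificate
$$F=W(Y_1^2,\dots,Y_m^2)\Big(\sum_aY_a^2\Big)^{(k-5)/2}\sum_a\Big(1+\frac{RY_a}{\ell}\Big).$$
Each new summand lies in $[0,1/p]$ and has mean $1$. It equals $1/p$ on a group of $\star$'s, and is at most $m^{O(1)}$ when $|Y_a|\le m$. The same expansion gives
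$$\Phi_F=R^{k-1}W(z)|z|^{(k-5)/2}\big(m+(1/p-1)|z|\big)$$
up to coefficients of absolute sum $m^{O(1)}R^{k-3}/p$. Hence $\tilde{\mathbf E}\Phi_F\le-R^{k-1}/(2p)$, and Theorem 1.1 holds with $n^{-\gamma}/\sqrt{np}$ in place of $n^{-\gamma}$.

## 6 Testing with Small Marginals

We now prove Theorem 1.2. Let $d\ge4$ be the largest even integer below $k$, so that $e_k=k-d+2$. Put
$$\lambda=np=\Theta(n^{-\beta}),\qquad\theta=p^k/m,\qquad\ell=\lfloor n/(2m)\rfloor.$$
Let $h$ be the largest power of two that is at most $(\lambda m)^{-2}$. For large $c$ we have $2\le h\le n/2$.

We use $h$ of the unbiased bits, written as $y\in\{\pm1\}^h$, and $m\ell$ of the biased bits, written as $u$. The latter are split into $m$ groups of size $\ell$, with group map $\pi$. In every measure below, the unused bits are independent of $(u,y)$ and distributed as in $\mu$.

Under $\mu^z$ we set $u_i=z_{\pi(i)}$ and take $y$ uniform. Condition (2) then asks that, for $|T|+|J|\le k$, the monomial $u^Ty^J$ have $\Lambda$-mean zero if $J\ne\emptyset$, and $\Lambda$-mean
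$$\kappa(T)=(1+\theta)p^{|T|}-\theta\,s(\pi(T))$$
if $J=\emptyset$.

### 6.1 The Distribution

**The biased bits.** Identify $u$ with its set of ones. For $|S|\le k$ put
$$w(S)=\sum_{T\supseteq S,\ |T|\le k}(-1)^{|T|-|S|}\kappa(T),$$
and give larger sets weight zero. Möbius inversion gives $\sum_{S\supseteq T}w(S)=\kappa(T)$, so the total weight is $\kappa(\emptyset)=1$. Since $|\kappa(T)-p^{|T|}|\le p^{|T|}/m$ and $\lambda=o(1)$,
$$p^{|S|}/2\le w(S)\le2p^{|S|}\qquad(|S|\le k).\tag{3}$$
Thus $w$ is a distribution with the required moments.

**The unbiased bits when $|u|\ge k-1$.** Index the coordinates of $y$ by $\mathbb F_2^{\log_2h}$. Let $y^{(1)},\dots,y^{(h)}$ be the rows of the Sylvester–Hadamard matrix, where $y^{(1)}$ is the all-ones row. When $|u|=k-1$, we take $y$ uniform on the $2h$ vectors $\pm y^{(i)}$. When $|u|=k$, we take $y$ uniform on $\pm y^{(1)}$.

Let $f_{k-1}$ and $f_k$ be the densities of these two distributions with respect to the uniform one. Write $f^{=j}$ for the level-$j$ part of the Fourier expansion of $f$. The coefficient of $f_k$ at $J$ is $1$ if $|J|$ is even. The coefficient of $f_{k-1}$ at $J$ is $1$ if $|J|$ is even and the elements of $J$ sum to zero. All other coefficients vanish. Hence the level-one parts vanish, and
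$$\|f_b^{=j}\|_2\le h^{(j-k+b)/2}\qquad(b\in\{k-1,k\},\ j\ge2).\tag{4}$$

**Correcting the mixed moments.** These choices create nonzero mixed moments, which we cancel on the strings with $|u|\le k-2$. For $2\le j\le k$ and $|T|\le k-j$, define the following functions of $y$:
$$a_{T,j}=\sum_{S\supseteq T,\ |S|\ge k-1}w(S)f_{|S|}^{=j},\qquad g_{T,j}=-\sum_{T'\supseteq T,\ |T'|\le k-j}(-1)^{|T'|-|T|}a_{T',j}.$$
Let $\Lambda(S,\cdot)$ have the following density with respect to uniform $y$:
$$\begin{cases}w(S)f_{|S|}&\text{if }|S|\in\{k-1,k\},\\[2pt] w(S)+\sum_{j=2}^{k-|S|}g_{S,j}&\text{if }|S|\le k-2,\\[2pt] 0&\text{if }|S|>k.\end{cases}$$

**Lemma 6.1.** *The measure $\Lambda$ satisfies (2). It is within negligible $\ell_1$ distance of an efficiently samplable distribution $D$ with the following properties. The law of $u$ is $w$. Given $u$, the density of $y$ is $f_{|u|}$ if $|u|\ge k-1$, and is at most $3$ otherwise.*

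*Proof.* Each $g_{S,j}$ has mean zero, so $u^T$ has $\Lambda$-mean $\kappa(T)$. Now let $|J|=j\ge1$ and $|T|\le k-j$. For $j=1$ the mean of $u^Ty^J$ is zero, since no density has a level-one part. For $j\ge2$ it is the coefficient at $J$ of
$$a_{T,j}+\sum_{S\supseteq T,\ |S|\le k-j}g_{S,j},$$
which vanishes by Möbius inversion. This proves (2).

If $|T|\le k-j$, $j\ge2$ and $b\in\{k-1,k\}$, then $b-|T|\ge j-k+b\ge1$. Using (3), (4) and $\lambda\sqrt h\le1/m$, we obtain
$$\|a_{T,j}\|_2\le\sum_{b=k-1}^k2p^{|T|}\lambda^{b-|T|}h^{(j-k+b)/2}\le\frac{4p^{|T|}}m.$$
Summing over supersets of $T$ gives $\|g_{T,j}\|_2=O(p^{|T|}/m)$. By (3) and Fact 2.4, the function $\sum_jg_{S,j}/w(S)$ has $t$-norm at most $C_t/m$. Apply Lemma 4.2 to it for each $S$ with $|S|\le k-2$. All weights and polynomials involved can be computed in polynomial time. □

### 6.2 The Certificate

Put $Z_i=\langle y^{(i)},y\rangle/\sqrt h$. Then $|Z_i|\le\sqrt h$ and $\sum_iZ_i^2=h$. Define
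$$M=h^{(d-2)/2},\qquad Q(y)=\frac1h\sum_{i=1}^hZ_i^d,\qquad Q'(y)=Z_1^{d-2}.$$
We have $0\le Q,Q'\le M$. On every signed row, $Q=M$. Also $Q'=M$ on $\pm y^{(1)}$, while $Q'=0$ on the other signed rows.

Let $U_a$ be the number of ones of $u$ in group $a$, and let $U=|u|$. Define
$$W^\circ(u)=W(U_1,\dots,U_m)-(r-2)U=\sum_{i\ne i'}W_{\pi(i)\pi(i')}u_iu_{i'},\qquad H(u)=W^\circ(u)\binom{U-2}{k-2}.$$
Here the binomial coefficient is read as a polynomial in $U$. Note that $|W^\circ|\le mU^2$. Also $H=0$ when $U<k$, because the first factor vanishes for $U\le1$ and the second for $2\le U<k$.

Finally, put $L=2km$ and
$$V(u)=\big((k+1)^2m+kL\big)(U-k)^2-W^\circ(u)-(k-2)L,$$
$$F(u,y)=M\Big[L\binom U{k-1}+H(u)\Big]+L(k-2-U)\,Q(y)+V(u)\,Q'(y).$$
Since $d\le k-1$, the function $F$ has degree at most $k$. Its absolute value is at most $n^{O(1)}$. Substituting small values of $U$ gives
$$F=\begin{cases}L(k-2-U)Q+VQ'&\text{if }U\le k-2,\\ L(M-Q)+VQ'&\text{if }U=k-1,\\ 2L(M-Q)+\big(W^\circ+(k-2)L\big)(M-Q')&\text{if }U=k.\end{cases}\tag{5}$$

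**Lemma 6.2.** *If the system is unsolvable, then $F\ge0$.*

*Proof.* For integers $U\ge0$ other than $k$, we have $U^2\le(k+1)^2(U-k)^2$, and hence $V\ge0$. By Lemma 4.1, $W^\circ\ge-mU$. So all three expressions in (5) are nonnegative.

Let $U\ge k+1$. Since $U\binom{U-2}{k-2}\le U\binom{U-1}{k-2}=(k-1)\binom U{k-1}$, we have $H\ge-\frac L2\binom U{k-1}$. Moreover,
$$\binom U{k-1}=\frac{U-k+2}{k-1}\binom U{k-2}\ge\frac{U-k+2}{k-1}\binom{k+1}3\ge2(U-k+2).$$
Therefore $F\ge ML\big[\frac12\binom U{k-1}-(U-k+2)\big]\ge0$. □

**Lemma 6.3.** *For large $c$, $-\theta\,\tilde{\mathbf E}\Phi_F\ge M\lambda^k\,m^{-O(1)}$.*

*Proof.* Under $\mu^z$ we have $U=\ell|z|$ and $W^\circ=\ell^2W(z)-(r-2)\ell|z|$. By property 1 of Lemma 4.1,
$$\tilde{\mathbf E}\Phi_H=-\big(r\ell^2+(r-2)r\ell\big)\binom{r\ell-2}{k-2}\le-n^km^{-O(1)}.$$
After averaging over $y$, the function $F-MH$ is a multilinear polynomial in $u$ of degree at most $k-1$, with coefficients $O(Mm)$. Its monomial $u^T$ becomes $z^{\pi(T)}$, on which $\tilde{\mathbf E}$ takes a value in $[0,1]$. So $F-MH$ contributes $O(Mmn^{k-1})$, which is dominated by the contribution of $MH$ when $c$ is large. Multiplying by $\theta=p^k/m$ gives the claim. □

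**Lemma 6.4.** *For some $\tau=m^{O(1)}$, we have $\mathbf E_D(F-\tau)_+\le M\lambda^{k+1}m^{O(1)}$.*

*Proof.* Under $D$ we always have $U\le k$, so (5) applies.

If $U\le k-2$, the density of $y$ is at most $3$. By Hoeffding's inequality, $\max_i|Z_i|\le m$ except with negligible probability, and in that case $F\le m^{O(1)}$. We take this bound as $\tau$.

If $U=k$, then $Q=Q'=M$, and so $F=0$.

If $U=k-1$, then $Q=M$. So $F=0$ unless $y=\pm y^{(1)}$, in which case $F=O(Mm)$. By (3), the probability that $U=k-1$ and $y=\pm y^{(1)}$ is at most $2\lambda^{k-1}/h\le4m^2\lambda^{k+1}$. □

### 6.3 Proof of Theorem 1.2

Suppose the system is unsolvable. Since $\lambda\le m^{-c\beta}$, the bound in Lemma 6.3 dominates the one in Lemma 6.4 when $c$ is large. Also $M\ge\lambda^{-(d-2)}m^{-O(1)}$. Lemmas 4.3 and 6.2 then give
$$\Delta_\mu(D)\ge M\lambda^km^{-O(1)}\ge\lambda^{k-d+2}m^{-O(1)}\ge n^{-e_k\beta-\gamma}.$$
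So a tester rejects $D$ with probability at least $2/3$.

Suppose the system is solvable. Then $D$ is within $2\theta=2p^k/m$ of some $D'\in\mathcal D_\mu$. The laws of $O(p^{-k})$ samples from $D$ and from $D'$ are within $O(1/m)$ of each other. So a tester that draws this many samples accepts $D$ with probability at least $2/3-o(1)$.

We can sample $D$ in polynomial time with negligible error. Hence a polynomial-time tester with $O(p^{-k})$ samples would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. □

**Remark 6.5 (Promised or unknown marginals).** Theorems 1.1 and 1.2 remain true under the promise that the one-coordinate marginals of $D$ are exactly $\mu_1,\dots,\mu_n$. Indeed, on functions of coordinate $i$ alone, $F\mapsto\tilde{\mathbf E}\Phi_F$ is the expectation under a known distribution $\tilde\mu_i$. By (2), the mixture $(D+\theta\prod_i\tilde\mu_i)/(1+\theta)$ has the promised marginals up to a negligible error. A negligible further change makes them exact. The total change is at most $2\theta$, which the estimates above absorb.

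Now let $D$ satisfy the promise, and let $D'$ be $k$-wise independent with arbitrary marginals. Pass each coordinate of $D'$ independently through an optimal coupling with $\mu_i$. The result lies in $\mathcal D_\mu$ and is within $n\Delta(D,D')$ of $D'$. Therefore $\Delta_\mu(D)\le(n+1)\Delta(D,D')$. So both theorems also hold for the distance to the set of all $k$-wise independent distributions, with the rejection distance divided by $n+1$.
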